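\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\kpol}{k^*_{\mathrm{policy}}}
\newcommand{\norminf}[1]{\left\|#1\right\|_{\infty}}
\newcommand{\spnorm}[1]{\left|#1\right|_{\mathrm{span}}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{A Short Proof of the Span-Dependent Sample Complexity\\ of Variance-Reduced Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

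\begin{document}
\maketitle

\begin{abstract}
We revisit variance-reduced Q-learning in finite Markov decision processes with discount factor $\gamma$. Wang, Blanchet, and Glynn proved that it finds an $\epsilon$-accurate Q-function and an $\epsilon$-optimal policy with leading sample complexity $\widetilde O(H(1-\gamma)^{-2}\epsilon^{-2})$ per state-action pair, where $H$ is the span of the optimal value function. We give a short proof of their theorem, for the same algorithm and parameter schedule, that quotes only Hoeffding's inequality and basic dynamic programming. Both guarantees come from one deterministic fact: in the classical Bellman residual bounds, a residual equal to the one-step variance of the optimal value costs no more than a constant residual of size $2H$. The same argument gives their span-seminorm theorem under uniform mixing, with the leading term $\tmix^3\epsilon^{-2}$ sharpened to $H\tmix^2\epsilon^{-2}$.
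\end{abstract}

\section{Introduction}

A basic question in reinforcement learning is how many simulated transitions are needed to solve a Markov decision process (MDP) to accuracy $\epsilon$. For discount factor $\gamma$, the worst-case answer is of order $(1-\gamma)^{-3}\epsilon^{-2}$ per state-action pair, up to logarithms \cite{azar,sidford}. Stable systems are easier, because their long-run performance depends little on where they start. This dependence is measured by the span $H$ of the optimal value function, which never exceeds $(1-\gamma)^{-1}$.

Wang, Blanchet, and Glynn \cite{wbg} showed that the variance-reduced Q-learning (VRQL) algorithm of Wainwright \cite{wainwright_vr} takes full advantage of a small span. Their main theorem gives the leading term $H(1-\gamma)^{-2}\epsilon^{-2}$ both for estimating the optimal Q-function and for learning a policy. It needs no ergodicity assumption, and they complement it with a matching lower bound.

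Each epoch of VRQL approximately solves an MDP whose reward is perturbed by sampling noise, so the main task is to control the effect of that perturbation. The proof in \cite{wbg} propagates the standard deviation of the noise through the resolvent of a policy. The resulting estimate contains the loss of that policy, which must be bounded in turn. This leads to one self-bounding inequality for the Q-function guarantee and another for the policy guarantee.

This paper removes these steps. We stop the Chernoff bound while it is still \emph{linear} in the variance. A one-step inequality makes the variance telescope along every trajectory, whichever actions are taken. The noise therefore changes the values of all policies by a uniformly small amount, and both guarantees follow at once.

\paragraph{Main results and implications.}
Table~\ref{tab:comparison} compares the two proofs.
\begin{enumerate}
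\item \textit{A residual bound.} Let $\cT$ be the Bellman operator and $\sigma^2$ the variance of a sampled Bellman update at the optimal Q-function $q^*$. If $|q-\cT(q)|\le\theta\sigma^2+\rho$, then $q$ is within $(2\theta H+\rho)/(1-\gamma)$ of $q^*$, and its greedy policy loses at most twice that amount (Proposition~\ref{prop:residual}).
\item \textit{Q-function estimation and policy learning.} Two applications of this bound prove both parts of \cite[Theorem~1]{wbg}, restated as Theorem~\ref{thm:main}. Section~\ref{sec:proof} contains the entire proof, including the stochastic approximation estimate that \cite{wbg} derives from earlier work.
\item \textit{Estimation up to a constant.} The same ingredients prove a sharper form of \cite[Theorem~2]{wbg}; see Theorem~\ref{thm:span}.
\end{enumerate}
The lower bounds in \cite[Theorem~3]{wbg} rest on a separate two-point argument, which we do not revisit.

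\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.16\textwidth}p{0.44\textwidth}p{0.30\textwidth}}
\toprule
Step & Proof in \cite{wbg} & This paper\\
\midrule
Inner loop & Cone comparison quoted from \cite{wainwright_cone}; noise lemma quoted from \cite{wainwright_vr} & Proved from Hoeffding's inequality\\
\addlinespace
Variance & Two resolvent estimates, a lift to state-action pairs, and Cauchy--Schwarz & One telescoping inequality\\
\addlinespace
Q-function error & Self-bounding inequality for the perturbed optimal policy, fed back into a resolvent bound & Proposition~\ref{prop:residual} at the fixed point of the epoch\\
\addlinespace
Policy loss & Greedy analysis in the perturbed MDP and a second self-bounding inequality & Proposition~\ref{prop:residual} at the last iterate\\
\bottomrule
\end{tabular}
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
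\end{table}

\subsection{Literature Review}

\paragraph{Span-dependent sample complexity.}
Zurek and Chen obtained optimal span-dependent rates for model-based planning in \cite{zc_span}, and sharp logarithmic factors in \cite{zc_bracket}. Model-free methods with span-dependent average-reward guarantees were recently designed by Zurek and Chen \cite{zc_sharp} and by Chen, Lu, and Zhang \cite{clz}. These works analyze other algorithms. The only earlier proof of Theorem~\ref{thm:main} that we know is the one in \cite{wbg}.

\paragraph{Total variance and Bellman residuals.}
Summing variances along a trajectory is a standard device \cite{azar}, and a one-step version for episodic problems is used in \cite{zamir}. The closest precedent for our inequality \eqref{eqn:drift} is \cite[Section~3.2]{clz}. There the discounted sum of the variances of a Bellman supersolution $U$ is bounded, under every policy, by $2\spnorm{U}U-\gamma(U-\min U)^2$, and is then converted to a sum of standard deviations. When $U$ is the optimal value function, this is our function $\psi$ up to the factor $\gamma$, so we claim no novelty for $\psi$. A bound uniform over policies can also be extracted from \cite[Proposition~4.1]{wbg}, although that paper does not use it in this way. The case $\theta=0$ of Proposition~\ref{prop:residual} is classical \cite{wb}, and tail bounds linear in the variance are familiar from the bandit literature \cite{beygelzimer}. Our contribution is to join these ideas in Proposition~\ref{prop:residual} and to reduce the analysis of VRQL to it.

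\paragraph{Stochastic approximation.}
The induction over epochs and the fixed point with perturbed reward come from \cite{wainwright_vr}, and the error schedule comes from \cite{wbg}. For the inner loop we subtract an averaged noise sequence from the iterates. This technique goes back at least to Tsitsiklis \cite{tsitsiklis}, underlies \cite{wainwright_cone}, and is developed for general norms by Chandak \cite{chandak}.

\section{Markov Decision Processes and the Span}
\label{sec:mdp}

Consider an MDP with finite state space $S$, finite action space $A$, reward $r:S\times A\to[0,1]$, transition laws $P_{s,a}$, and discount factor $\gamma\in(0,1)$. A generative model supplies independent draws from each $P_{s,a}$. We abbreviate
\[
\beta:=1-\gamma,\qquad N:=|S||A|.
\]
Operations and inequalities on vectors are entrywise, and scalars stand for constant vectors. We write $P[v](s,a)=P_{s,a}[v]$ for the mean of $v\in\R^S$ under $P_{s,a}$. For $q\in\R^{S\times A}$, put
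\[
v(q)(s):=\max_{a\in A}q(s,a),\qquad \cT(q):=r+\gamma P[v(q)].
\]
The operator $\cT$ contracts the sup norm by the factor $\gamma$. We call $q-\cT(q)$ the \emph{Bellman residual} of $q$.

Let $\Pi$ be the set of policies $\pi:S\to A$. A policy is greedy for $q$ if $q(s,\pi(s))=v(q)(s)$ for all $s$. For $\pi\in\Pi$ and $f\in\R^{S\times A}$, define
\[
R^\pi f(s,a):=\E\sum_{k=0}^\infty\gamma^kf(S_k,A_k),
\]
where $(S_0,A_0)=(s,a)$, $S_{k+1}\sim P_{S_k,A_k}$, and $A_{k+1}=\pi(S_{k+1})$. The map $R^\pi$ is linear and order preserving, and $R^\pi1=1/\beta$. The value functions are
\[
q^\pi:=R^\pi r,\qquad v^\pi(s):=q^\pi(s,\pi(s)),\qquad q^*:=\max_{\pi\in\Pi}q^\pi,\qquad v^*:=v(q^*),
\]
and all take values in $[0,1/\beta]$. We use the basic theorem of discounted dynamic programming \cite[Chapter~6]{puterman}, applied to the reward $r+z$. For every $z\in\R^{S\times A}$, the equation $q=\cT(q)+z$ has a unique solution, and this solution satisfies
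\begin{equation}
\label{eqn:dp}
q=\max_{\pi\in\Pi}R^\pi(r+z)=R^{\hat\pi}(r+z)\qquad\text{for every $\hat\pi$ greedy for $q$.}
\end{equation}
In particular, $q^*=\cT(q^*)$. Finally, with $\spnorm{x}:=\max x-\min x$, set
\[
H:=\spnorm{v^*},\qquad \sigma^2:=\gamma^2\left(P[(v^*)^2]-P[v^*]^2\right).
\]

\section{Variance-Reduced Q-learning}

\subsection{The Algorithm}

A \emph{sampled Bellman operator} has the form $\widehat\cT(q)(s,a):=r(s,a)+\gamma v(q)(S'(s,a))$, with independent draws $S'(s,a)\sim P_{s,a}$. It costs $N$ transitions, contracts the sup norm by the factor $\gamma$, and has mean $\cT(q)$ for each fixed $q$. Algorithm~\ref{alg:vrql} is the method of \cite{wainwright_vr} in the form studied in \cite{wbg}. All of its sampled operators are independent.

\begin{algorithm}[htb]
\caption{Variance-reduced Q-learning}
\label{alg:vrql}
Start from $\hat q_0=0$\;
\For{$l=1,\dots,l^*$}{
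Let $\widetilde\cT_l$ be the average of $n_l$ new sampled Bellman operators, and put $q_{l,1}=\hat q_{l-1}$\;
\For{$k=1,\dots,k_l$}{
Draw a new operator $\widehat\cT_{l,k}$ and, with $\lambda_k=1/(1+\beta k)$, put
\[
q_{l,k+1}=(1-\lambda_k)q_{l,k}+\lambda_k\left(\widehat\cT_{l,k}(q_{l,k})-\widehat\cT_{l,k}(\hat q_{l-1})+\widetilde\cT_l(\hat q_{l-1})\right).
\]
}
Put $\hat q_l=q_{l,k_l+1}$\;
}
\KwRet{$\hat q_{l^*}$ and any policy $\hat\pi$ greedy for $\hat q_{l^*}$}
\end{algorithm}

\subsection{Error Bounds and Sample Complexities}

The following is \cite[Theorem~1]{wbg}, with an explicit constant that we have not tried to optimize.

\begin{theorem}[Q-function error and policy loss]
\label{thm:main}
Let $C\ge10^6$, $l^*\ge1$, and $\delta\in(0,1)$. Put $\Lambda:=\log(8Nl^*/(\beta\delta))$ and
\[
n_l=\ceil{C\left(4^lH+\frac1{\beta^2}\right)\log\frac{8Nl^*}{\delta}},\qquad
k^*=\ceil{\frac{C\Lambda}{\beta^3}},\qquad
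\kpol=\ceil{\frac{C\Lambda}{\beta^5}}.
\]
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $k_l=k^*$ in every epoch, then with probability at least $1-\delta$,
\begin{equation}
\label{eqn:q_error}
\norminf{\hat q_l-q^*}\le 2^{-l}/\beta\qquad\text{for all }0\le l\le l^*.
\end{equation}
\item If $k_l=k^*$ for $l<l^*$ and $k_{l^*}=\kpol$, then with probability at least $1-\delta$, \eqref{eqn:q_error} holds together with
\[
\norminf{v^*-v^{\hat\pi}}\le 2^{-l^*}/\beta\qquad\text{and}\qquad\norminf{q^*-q^{\hat\pi}}\le 2^{-l^*}/\beta.
\]
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. Counting samples recovers \cite[Corollary~1.1]{wbg}.

\begin{corollary}[Sample complexities]
\label{cor:samples}
Let $0<\epsilon<1/\beta$, $l^*=\ceil{\log_2(1/(\beta\epsilon))}$, and $C=10^6$. With probability at least $1-\delta$, the schedule in \textnormal{(i)} achieves $\norminf{\hat q_{l^*}-q^*}\le\epsilon$ using
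\[
O\left(N\Lambda\left(\frac{H}{\beta^2\epsilon^2}+\frac{l^*}{\beta^3}\right)\right)
\]
transitions. With the same probability, the schedule in \textnormal{(ii)} also makes both policy errors at most $\epsilon$, using $O(N\Lambda\beta^{-5})$ further transitions.
\end{corollary}

\begin{remark}
The proof uses only a lower bound on $n_l$, so the schedule may be computed from any upper bound on $H$. The initialization enters only through $\norminf{\hat q_0-q^*}\le1/\beta$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
We have $2^{-l^*}/\beta\le\epsilon$. The algorithm draws $N\sum_{l\le l^*}(n_l+k_l)$ transitions, and $\sum_{l\le l^*}4^l\le\frac43\,4^{l^*}\le\frac{16}{3}(\beta\epsilon)^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Put $\eta:=\delta/(2l^*)$. Define the recentering error $z_l$ and the fixed point $\bar q_l$ of epoch $l$ by
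\begin{equation}
\label{eqn:fixed_point}
z_l:=\widetilde\cT_l(\hat q_{l-1})-\cT(\hat q_{l-1}),\qquad \bar q_l=\cT(\bar q_l)+z_l.
\end{equation}
Thus $z_l$ is the Bellman residual of $\bar q_l$. Lemma~\ref{lem:inner} shows that the inner loop approaches $\bar q_l$. Proposition~\ref{prop:residual} turns a bound on a residual into error bounds, and Lemma~\ref{lem:batch} supplies the required bound on $z_l$.

\subsection{Convergence of the Inner Loop}

We use Hoeffding's inequality \cite{hoeffding} in the following form. If the $Y_j$ are independent and centered, and $Y_j$ lies in a fixed interval of length $d_j$, then $|\sum_jY_j|\le(\frac L2\sum_jd_j^2)^{1/2}$ with probability at least $1-2e^{-L}$.

\begin{lemma}
\label{lem:inner}
Given any values of $\hat q_{l-1}$ and $z_l$, with probability at least $1-\eta$,
\[
\norminf{\hat q_l-\bar q_l}\le c_l\norminf{\hat q_{l-1}-\bar q_l},
\]
where $c_l=1/30$ if $k_l=k^*$, and $c_l=\beta/30$ if $k_l=\kpol$.
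\end{lemma}

\begin{proof}
Write $K:=k_l$ and drop the index $l$. Put $D:=\norminf{q_1-\bar q}$ and $L:=\log(2NK/\eta)\ge1$. By \eqref{eqn:fixed_point}, the update reads
\begin{equation}
\label{eqn:update}
q_{k+1}-\bar q=(1-\lambda_k)(q_k-\bar q)+\lambda_k\left(\widehat\cT_k(q_k)-\widehat\cT_k(\bar q)\right)+\lambda_k\xi_k,
\end{equation}
where $\xi_k$ is $\widehat\cT_k(\bar q)-\widehat\cT_k(q_1)$ minus its mean. The $\xi_k$ are independent, and each entry lies in a fixed interval of length $2D$. With $\lambda_0=1$, the stepsizes satisfy $1-\lambda_k\le1-\beta\lambda_k=\lambda_k/\lambda_{k-1}$.

Let $W_0:=0$ and $W_k:=(1-\lambda_k)W_{k-1}+\lambda_k\xi_k$. The weight of $\xi_j$ in $W_k$ is $\lambda_j\prod_{i=j+1}^k(1-\lambda_i)\le\lambda_k$. These weights sum to at most $1$, so their squares sum to at most $\lambda_k\le1/(\beta k)$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$,
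\[
\norminf{W_k}\le D\sqrt{2L/(\beta k)}\qquad\text{for all }1\le k\le K.
\]
Let $a_k:=\norminf{q_{k+1}-\bar q-W_k}$, so that $a_0=D$. Subtracting the recursion for $W_k$ from \eqref{eqn:update} gives
\[
a_k\le(1-\lambda_k)a_{k-1}+\gamma\lambda_k\left(a_{k-1}+\norminf{W_{k-1}}\right),
\qquad\text{hence}\qquad
\frac{a_k}{\lambda_k}\le\frac{a_{k-1}}{\lambda_{k-1}}+\norminf{W_{k-1}}.
\]
Summing over $k$, and using $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ and $1+3\sqrt2\le6$, we obtain
\[
\norminf{q_{K+1}-\bar q}\le\lambda_K\Big(D+\sum_{k<K}\norminf{W_k}\Big)+\norminf{W_K}\le6D\sqrt{\frac{L}{\beta^3K}}.
\]
Both choices of $K$ are at most $2C\Lambda\beta^{-5}$, so $L\le\log C+5\Lambda+\log\Lambda\le(6+\log C)\Lambda$. The lemma follows because $6\sqrt{(6+\log C)/C}\le1/30$ for $C\ge10^6$.
\end{proof}

\subsection{A Bellman Residual Bound}

The next statement is deterministic. It is the source of the linear dependence on $H$.

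\begin{proposition}
\label{prop:residual}
Suppose that $q\in\R^{S\times A}$ satisfies $|q-\cT(q)|\le\theta\sigma^2+\rho$ for some scalars $\theta,\rho\ge0$. Put $\Delta:=(2\theta H+\rho)/\beta$, and let $\hat\pi$ be greedy for $q$. Then
\[
\norminf{q-q^*}\le\Delta,\qquad\norminf{q^*-q^{\hat\pi}}\le2\Delta,\qquad\norminf{v^*-v^{\hat\pi}}\le2\Delta.
\]
\end{proposition}

\begin{proof}
Let $u:=v^*-\min v^*$ and $\psi:=2Hv^*-u^2$. Since $0\le u\le H$ and $u\le v^*\le1/\beta$, we have $0\le\psi\le2H/\beta$.

Fix $(s,a)$, and put $y:=\gamma P_{s,a}[u]$ and $g:=v^*(s)-\gamma P_{s,a}[v^*]$. The Bellman equation gives $g\ge r(s,a)\ge0$. Also, $u(s)-y=g-\beta\min v^*\le g$. Therefore $u(s)^2-y^2\le2u(s)(u(s)-y)\le2Hg$. As $u$ and $v^*$ have the same variance under $P_{s,a}$,
\begin{equation}
\label{eqn:drift}
\sigma^2(s,a)=\gamma^2P_{s,a}[u^2]-y^2\le\gamma P_{s,a}[u^2]-u(s)^2+2Hg=\psi(s)-\gamma P_{s,a}[\psi].
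\end{equation}
Under any policy $\pi$, the expected discounted sum of the right side telescopes, so $R^\pi\sigma^2(s,a)\le\psi(s)\le2H/\beta$. Consequently, $z:=q-\cT(q)$ satisfies
\[
|R^\pi z|\le\Delta\qquad\text{for every }\pi\in\Pi.
\]
By \eqref{eqn:dp}, $q=\max_\pi(q^\pi+R^\pi z)=q^{\hat\pi}+R^{\hat\pi}z$. Hence $q$ is within $\Delta$ of both $q^*$ and $q^{\hat\pi}$. It follows that $v(q)=q(\cdot,\hat\pi(\cdot))$ is within $\Delta$ of both $v^*$ and $v^{\hat\pi}$.
\end{proof}

\subsection{Halving the Error in Each Epoch}

A Chernoff bound gives the hypothesis of Proposition~\ref{prop:residual} directly.

\begin{lemma}
\label{lem:batch}
Let $0<\kappa\le\min\{1,b\}$ and $n_l\ge10^4\kappa^{-2}(H+b^2)\log(2N/\eta)$. There are $\theta,\rho\ge0$ with $2\theta H+\rho\le\kappa/10$ such that, given any value of $\hat q_{l-1}$ with $\spnorm{\hat q_{l-1}-q^*}\le4b$, we have $|z_l|\le\theta\sigma^2+\rho$ with probability at least $1-\eta$.
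\end{lemma}

\begin{proof}
The entry $z_l(s,a)$ averages $n_l$ independent copies of a variable $X$, namely $\gamma v(\hat q_{l-1})(S')$ minus its mean, where $S'\sim P_{s,a}$. The vector $v(\hat q_{l-1})-v^*$ has span at most $4b$, and hence variance at most $4b^2$. Thus
\[
|X|\le H+4b,\qquad\E X^2\le2\sigma^2(s,a)+8b^2.
\]
Put $\tau:=\kappa/(100(H+b^2))$ and $L:=\log(2N/\eta)$. The assumption on $\kappa$ gives $|\tau X|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\pm\tau X}\le\exp(\tau^2\E X^2)$. By Markov's inequality, $|z_l(s,a)|\le\tau\E X^2+L/(n_l\tau)$ with probability at least $1-2e^{-L}$. A union bound over the $N$ entries proves the claim with $\theta:=2\tau$ and $\rho:=8\tau b^2+L/(n_l\tau)$, because
\[
2\theta H+\rho\le8\tau(H+b^2)+\frac{L}{n_l\tau}\le\frac{8\kappa}{100}+\frac{\kappa}{100}.\qedhere
\]
\end{proof}

We now prove \eqref{eqn:q_error} for both schedules. It holds at $l=0$. For $l\ge1$, put $\kappa:=2^{-l}$ and $b:=\kappa/\beta$. Condition on the earlier epochs, and suppose that $\norminf{\hat q_{l-1}-q^*}\le2b$. Lemma~\ref{lem:batch} applies, since
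\[
\kappa^{-2}(H+b^2)=4^lH+\beta^{-2}.
\]
Call the epoch \emph{successful} if the conclusions of Lemmas~\ref{lem:inner} and~\ref{lem:batch} both hold. This has conditional probability at least $1-2\eta=1-\delta/l^*$. In a successful epoch, Proposition~\ref{prop:residual} gives $\norminf{\bar q_l-q^*}\le b/10$. Then $\norminf{\hat q_{l-1}-\bar q_l}\le3b$, so
\begin{equation}
\label{eqn:epoch}
\norminf{\hat q_l-\bar q_l}\le3c_lb\le b/10,
\end{equation}
and $\norminf{\hat q_l-q^*}\le b$. By induction, each epoch has probability at most $\delta/l^*$ of being the first unsuccessful one. With probability at least $1-\delta$, therefore, all epochs are successful and \eqref{eqn:q_error} holds.

\subsection{Loss of the Final Greedy Policy}

Work on the same event, with $l=l^*$ and $k_l=\kpol$. Now $c_l=\beta/30$, so \eqref{eqn:epoch} gives $\norminf{\hat q_l-\bar q_l}\le\kappa/10$. The map $q\mapsto q-\cT(q)$ is $2$-Lipschitz in the sup norm. Hence
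\[
|\hat q_l-\cT(\hat q_l)|\le|z_l|+\kappa/5\le\theta\sigma^2+(\rho+\kappa/5).
\]
Proposition~\ref{prop:residual}, applied to $\hat q_l$, bounds both policy errors by $2(\kappa/10+\kappa/5)/\beta\le2^{-l^*}/\beta$. Theorem~\ref{thm:main} is proved.\qed

\section{Span Error Under Uniform Mixing}
\label{sec:span}

Inequality \eqref{eqn:drift} can be summed over any number of steps. If every policy mixes, summing it over a block whose length is comparable to the mixing time controls the error up to an additive constant.

\begin{assumption}
\label{assump:mixing}
There is an integer $\tmix\ge1$ such that, for every $\pi\in\Pi$, the kernel $P_\pi(s,\cdot):=P_{s,\pi(s)}$ has a stationary distribution within total variation distance $1/4$ of every row of $P_\pi^{\tmix}$.
\end{assumption}

\begin{theorem}[Span error]
\label{thm:span}
Let Assumption~\ref{assump:mixing} hold, and take $C,l^*,\delta,k^*$ as in Theorem~\ref{thm:main}. Suppose that in every epoch
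\[
k_l=k^*\qquad\text{and}\qquad n_l\ge10^4\left(4^lH+64\,\tmix^2\right)\log\frac{8Nl^*}{\delta}.
\]
Then, with probability at least $1-\delta$, $\spnorm{\hat q_l-q^*}\le8\cdot2^{-l}\tmix$ for all $0\le l\le l^*$.
\end{theorem}

The proof is in Appendix~\ref{app:span}, where we also check that $H\le4\tmix$. The batch sizes $\ceil{C(4^l\tmix+\tmix^2)\log(8Nl^*/\delta)}$ of \cite[Theorem~2]{wbg} are therefore admissible, and that theorem follows. For $\epsilon<8\tmix$, taking $l^*=\ceil{\log_2(8\tmix/\epsilon)}$ and the smallest admissible batches gives span error at most $\epsilon$ from $\widetilde O(N(H\tmix^2\epsilon^{-2}+\tmix^2+\beta^{-3}))$ transitions.

\section{Conclusion}

The span-dependent guarantees for VRQL follow from a residual bound whose hypothesis is exactly what a Chernoff bound provides. Because the effect of the noise is bounded for all policies at once, the statistical dependence between the noise and the learned policy needs no separate treatment.

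The proof also locates the cost of the long final epoch. It arises only where the residual of the last iterate is bounded through the distance from that iterate to $\bar q_l$. A direct estimate of this residual could be inserted into Proposition~\ref{prop:residual} without any other change. We leave open whether $k^*$ iterations already suffice for the policy guarantee.

\appendix

\section{Proof of Theorem~\ref{thm:span}}
\label{app:span}

The block decomposition and the interpolation of rewards below are taken from \cite[Appendix~C]{wbg}. Inequality \eqref{eqn:drift} replaces the variance estimates for the interpolated MDPs and the self-bounding argument used there.

\paragraph{A bound for each policy.}
Fix $\pi\in\Pi$. Write $f_\pi(s):=f(s,\pi(s))$ and $P^\pi f:=P[f_\pi]$, and put $m:=2\tmix$ and $B:=\sum_{k=0}^{m-1}(\gamma P^\pi)^k$. Any two rows of $P_\pi^{\tmix}$ are within total variation distance $1/2$, so this matrix contracts the span by the factor $1/2$. So does $(P^\pi)^m$, because $(P^\pi)^mf=P[P_\pi^{m-1}f_\pi]$ and $m-1\ge\tmix$. From $R^\pi=\sum_{j\ge0}(\gamma P^\pi)^{jm}B$ we get
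\[
\spnorm{R^\pi f}\le2\spnorm{Bf}.
\]
Taking $f=r$ and $\pi$ optimal shows that $H\le\spnorm{q^*}\le2m=4\tmix$.

The function $\psi=2H\min v^*+u(2H-u)$ has span $H^2$, and its minimum is at most $2H/\beta$. Summing \eqref{eqn:drift} over $m$ steps, and using $1-\gamma^m\le m\beta$, gives
\[
B\sigma^2\le\max\psi-\gamma^m\min\psi\le H^2+2Hm\le4Hm.
\]
If $|z|\le\theta\sigma^2+\rho$, it follows that
\begin{equation}
\label{eqn:span_policy}
\spnorm{R^\pi z}\le4\norminf{Bz}\le4m(4\theta H+\rho)\le16\,\tmix(2\theta H+\rho)\qquad\text{for every }\pi\in\Pi.
\end{equation}

\paragraph{From policies to fixed points.}
For $x\in[0,1]$, let $Q(x):=\max_\pi R^\pi(r+xz_l)$. By \eqref{eqn:dp}, $Q(0)=q^*$ and $Q(1)=\bar q_l$, and at each $x$ some policy attains the maximum in every entry. The set of $x$ at which a given policy does so is cut out by linear inequalities, so it is empty or a closed interval. Thus $Q$ is continuous and piecewise affine, with slopes among the finitely many vectors $R^\pi z_l$. Adding up the pieces gives
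\begin{equation}
\label{eqn:interpolation}
\spnorm{\bar q_l-q^*}\le\max_{\pi\in\Pi}\spnorm{R^\pi z_l}.
\end{equation}

\paragraph{Induction over the epochs.}
The claim holds at $l=0$ because $\spnorm{q^*}\le4\tmix$. For $l\ge1$, put $\kappa:=2^{-l}$ and $b:=8\tmix\kappa$. Condition on the earlier epochs, and suppose that $\spnorm{\hat q_{l-1}-q^*}\le2b$. Since $\kappa^{-2}(H+b^2)=4^lH+64\,\tmix^2$, Lemma~\ref{lem:batch} applies. With probability at least $1-\eta$, \eqref{eqn:span_policy} and \eqref{eqn:interpolation} then give $\spnorm{\bar q_l-q^*}\le b/5$.

Adding a constant to $\hat q_{l-1}$ leaves $z_l$, $\bar q_l$, and the $\xi_k$ unchanged. By \eqref{eqn:update}, it shifts each inner iterate by a constant. Choose the shift that makes $\norminf{\hat q_{l-1}-\bar q_l}$ equal to $\frac12\spnorm{\hat q_{l-1}-\bar q_l}$, and apply Lemma~\ref{lem:inner} to the shifted run. Outside a further event of probability at most $\eta$,
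\[
\spnorm{\hat q_l-\bar q_l}\le\tfrac1{30}\spnorm{\hat q_{l-1}-\bar q_l}\le b/10.
\]
Hence $\spnorm{\hat q_l-q^*}\le b$ with conditional probability at least $1-\delta/l^*$. Summing the failure probabilities over the $l^*$ epochs completes the proof.\qed

\end{document}
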